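# A square-root law for the worst-case loss of the interior-point delta rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Carbonetto, Schmidt and de Freitas derived an $L_1$-regularized delta rule from a stochastic interior-point method and proposed it for problems with very many features. We determine how many examples it needs in the worst case, for $m$ features, data in $[-1,1]$ and cumulative squared error.

Our lower bound assumes a penalty of at most $1/2$, step sizes and centering parameters of at most one, and a uniform starting point whose multipliers lie between $m^{-1/2}$ and a constant. However the parameters adapt to the data, some sequence of $\Omega(\sqrt m)$ examples, labelled by a single feature, makes the rule suffer 90% of the loss of predicting zero. Conversely, for any fixed accuracy, an explicit tuning competes with the unit $L_1$ ball after $O(\sqrt m)$ examples. Subgradient and projected gradient rules need $\Omega(m)$. For independent, identically distributed examples, with initial multipliers of at least $m^{-1/3}$, we prove a lower bound of $\Omega(m^{1/6})$.

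## 1 Introduction

A main attraction of $L_1$ regularization is that irrelevant features are cheap. When one of $m$ bounded features determines the response, exponentiated gradient has total squared error $O(\log m)$, whereas the classical delta rule can be forced to lose $\Omega(m)$ [10]. The same gap separates Winnow from the Perceptron [11, 13]. Mirror descent retains the logarithmic dependence in the presence of an $L_1$ penalty [15].

Carbonetto, Schmidt and de Freitas [3] took a different route. They split each coefficient into two positive parts and applied one damped primal-dual Newton step per example. The resulting rule beat subgradient and projection methods in their experiments, and they ran a logistic version on more than 800,000 features. Where does this rule sit between $\log m$ and $m$, and how much can tuning improve it?

Existing theory does not say. Curtis, Kungurtsev, Robinson and Wang [5, Remark 3.3] observed that the convergence argument in [3] overlooks the shortening of steps to preserve feasibility. Later stochastic interior-point analyses concern different algorithms [4, 5, 7, 9]. General regret bounds for barrier methods [1, 8] become informative only when the number of examples exceeds the complexity parameter of the barrier, here $2m$. Stalling and iteration lower bounds are known for deterministic interior-point methods [16, 17], but they do not measure prediction loss.

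We show that the answer is $\sqrt m$, for worst-case cumulative squared error and under the assumptions of Sec. 4. These ask for bounded data, a moderate penalty, a uniform start with multipliers between $m^{-1/2}$ and a constant, and the usual ranges of step size and centering parameter. The lower bound allows arbitrary adaptive tuning and does not require the iterates to stay near the central path. The matching upper bound gives a quadratic advantage over three of the competitors tested in [3] (Sec. 5). To our knowledge, neither bound was previously known.

## 2 Overview of the rule

The coefficient vector is $\beta=\beta^+-\beta^-\in\mathbb R^m$. Each bound $\beta_j^\pm\ge0$ has a multiplier $z_j^\pm$. We call $(\beta_j^\pm,z_j^\pm)$ a *pair* and write $(v,z)$ for any of the $2m$ pairs. Let $\bar p$ be the average of the products $vz$.

An example $(x,y)$ gives the residual $r=y-x^T\beta$ and the vector $g=rx$. The gradient observed by the pair $(\beta_j^\pm,z_j^\pm)$ is $G=\lambda\mp g_j$, where $\lambda$ is the penalty per example. With barrier parameter $\mu$, the search direction is

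$$\Delta v=\frac{\mu-vG}{v+z},\qquad \Delta z=\frac\mu v-z-\frac zv\,\Delta v.\tag{1}$$

This is Eq. 13 of [3], with our $\lambda$ in place of their $\lambda/n$ and a sign misprint in the negative part corrected.

---

**for** $k=1,\dots,n$

- Choose $\mu_k$.
- Receive $(x_k,y_k)$ and suffer the loss $r_k^2$.
- Compute the direction (1) for every pair.
- Choose one step size $a_k$, and move every pair to $(v',z')=(v,z)+a_k(\Delta v,\Delta z)$.

Figure 1: The interior-point delta rule, with its tuning left open.

---

In [3], $\mu_k=\sigma_k\bar p$ for a centering parameter $\sigma_k$. The step is found by backtracking from a maximum $\hat a_k$, and it may cover at most 99.5% of the distance to the dual boundary.

## 3 Background on the primal-dual step

For each pair, put

$$d=v+z,\qquad w=v-z,\qquad p=vz,\qquad h=z-G.$$

Then $d^2=w^2+4p$, and (1) becomes

$$\Delta v=\frac{\mu-p+vh}{d},\qquad \Delta z=\frac{\mu-p-zh}{d}=\frac{\mu+zG}{d}-z.\tag{2}$$

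Consequently,

$$w'=w+ah,\qquad p'=p+a(\mu-p)+a^2\Delta v\Delta z.\tag{3}$$

The variable $w$ is the one used in normal-map methods [14]. To activate a feature, the rule must carry its $w$ through zero, where $d$ is only $2\sqrt p$.

**Lemma 1:** Let $\mu\ge0$, $a\in[0,1]$, $v'>0$ and $z'\ge z/200$.

- **(a)** If $h>0$ and $zh\ge11\mu$, or if $h<0$ and $v|h|\ge11\mu$, then $a|h|\le1.1d$.
- **(b)** $p'\le p+a\mu+a^2(\mu/d)(2\mu/d+|G|)$.
- **(c)** If $G\ge0$, then $z'\ge e^{-11a}z$. If $G\le0$, then $0\le\Delta v\le\mu/v+|G|$ and $p'\le p+a\mu+a^2(\Delta v)^2$.
- **(d)** If $\mu\le2p$, then $|\Delta v|/v$ and $|\Delta z|/z$ are at most $2+|G|/d$.

**Proof:** (a) In the first case, $0<z'\le z(1-\frac{10}{11}ah/d)$. The second case is symmetric.

(b) Unless $\Delta v$ and $\Delta z$ are both positive, $p'\le p+a\mu$. If both are positive, then $z\Delta v+v\Delta z\le\mu$ gives $d\,\Delta v\Delta z\le\mu(\Delta v+\Delta z)\le\mu(2\mu/d+|G|)$.

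(c) For $G\ge0$, we have $z'/z\ge\max\{1-a,1/200\}\ge e^{-11a}$. For $G\le0$, use (1) and $\Delta z=\Delta v-h\le\Delta v$.

(d) Substitute $\mu/v\le2z$ and $\mu/z\le2v$ into (1) and (2). ∎

## 4 Analysis of the cumulative loss

**Assumptions:** Fix a constant $Z\ge1$.

1. **Bounded data:** $\|x_k\|_\infty\le1$ and $|y_k|\le1$.
2. **Penalty:** $0\le\lambda\le1/2$.
3. **Uniform start:** Every pair starts at $(v_0,z_0)$, where $v_0>0$ is arbitrary and $m^{-1/2}\le z_0\le Z$. We write $p_0=v_0z_0$.
4. **Barrier parameter:** $\mu_k$ is any function of the first $k-1$ examples with $0\le\mu_k\le\max\{p_0,\bar p\}$.
5. **Step sizes:** $a_k\in[0,1]$ is any function of the first $k$ examples for which every pair has $v'>0$ and $z'\ge z/200$.

Assumptions 4 and 5 cover the algorithm of [3] for all $\sigma_k,\hat a_k\le1$ and every backtracking scheme. They also allow the rule to inspect an example and then skip it.

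### 4.1 A lower bound for adaptive tunings

**Proposition 1:** There is a constant $c>0$, depending only on $Z$, with the following property. For every tuning satisfying Assumptions 2–5 and every $n\le c\sqrt m$, there is a sequence satisfying Assumption 1, with $y_k=x_{k1}=1$, on which

$$\sum_{k=1}^n r_k^2\ge0.9\,n.$$

**Proof:** See Appendix A.

On this sequence the first unit vector has no loss, and $\beta=0$ has loss $n$. The proof plays two obstructions against each other.

If $v_0\gg n/m$, the $m-1$ irrelevant weights respond so strongly in aggregate that any useful amount of movement spoils the predictions.

If $v_0\ll1/n$, two irrelevant features can serve as *brakes*. Moving them back and forth near $w=0$ drains their products through the last term of (3). Positivity then forces the common step size down, and the relevant weight cannot grow.

One of the obstructions applies unless $n^2$ is at least of order $m$.

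### 4.2 A matching upper bound

**Proposition 2:** There is an absolute constant $C$ with the following property. Let $0<\lambda\le1/2$ and $n\ge C\lambda^{-9/2}\sqrt m$. Start every pair at $(v_0,z_0)$ and use

$$v_0=(\lambda m)^{-1/2},\qquad z_0=\lambda,\qquad\sigma_k=1,\qquad\hat a_k=\frac1{\lambda n}.$$

On every sequence satisfying Assumption 1, no step needs to be shortened, and

$$\sum_{k=1}^n r_k^2\le\min_{\|\beta^\star\|_1\le1}\sum_{k=1}^n(y_k-x_k^T\beta^\star)^2+5\lambda n.$$

**Proof:** See Appendix B.

For fixed $\lambda$ and large $m$, this tuning satisfies Assumptions 2–5. The exponent in Proposition 1 is therefore optimal, with no logarithmic gap.

The duality gap $2m\bar p$ of this tuning stays of order $\sqrt m$. Predictions are accurate nonetheless, because the offset that the barrier adds to $\beta^+$ cancels the one it adds to $\beta^-$. The guarantee concerns prediction and does not assert that the iterates are sparse.

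### 4.3 Considerations regarding independent examples

The sequence in Proposition 1 depends on the tuning. A polynomial lower bound survives when examples are drawn independently from one distribution. Let $R(\beta)=E(y-x^T\beta)^2$, and let $\beta^{(k)}$ be the iterate used in round $k$.

**Proposition 3:** There is a constant $c>0$, depending only on $Z$, with the following property. Let $n\le cm^{1/6}$, $v_0>0$ and $m^{-1/3}\le z_0\le Z$. There is a distribution satisfying Assumption 1, with $y=x_1$ and $R(0)\ge1/3$, such that every tuning that starts at $(v_0,z_0)$ and satisfies Assumptions 2–5 has

$$\frac1n\sum_{k=1}^nR(\beta^{(k)})\ge0.9\,R(0)$$

with probability at least $0.9$.

**Proof:** See Appendix C.

Taking expectations in Proposition 2 shows that $O(\sqrt m)$ independent examples suffice for any fixed accuracy. We do not know the exact exponent in this setting.

## 5 Comparison with other on-line L1 methods

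The subgradient and smoothing methods compared in [3] take steps $\beta_j'=\beta_j+a(g_j-\lambda s_j)$ with $|s_j|\le1$. So does soft-thresholding after each example [6, 12]. These updates, and projected gradient on $(\beta^+,\beta^-)$, all satisfy

$$a(|g_j|-\lambda)\le|\beta_j'-\beta_j|\le2a(|g_j|+\lambda).\tag{4}$$

**Proposition 4:** Let $0\le\lambda\le1/2$. Suppose a deterministic rule starts at $\beta=0$, treats identical features identically, and satisfies (4) with arbitrary step sizes $a_k\ge0$. For every $n\le(m-1)/2000$, some sequence satisfying Assumption 1, with $y_k=x_{k1}=1$, gives it total loss at least $0.9n$.

**Proof:** Let $b_k=\sum_{j\ge2}\beta_j$ at the start of round $k$. Give features $2,\dots,m$ a common value $\pm1$, with the sign chosen so that

$$|r_k|=|1-\beta_1|+|b_k|.\tag{5}$$

If $\sum_kb_k^2>n$, we are done. Otherwise $\sum_k|b_k|\le n$.

While $|\beta_1|\le0.01$, we have $|r_k|-\frac12\ge(1+|r_k|)/5$. By (4),

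$$(m-1)\,a_k(1+|r_k|)\le5\,|b_{k+1}-b_k|.$$

Summing over such rounds $k<n$ gives $\sum_ka_k(1+|r_k|)\le10n/(m-1)$. Hence $|\beta_1|\le20n/(m-1)\le0.01$ in the following round as well. By induction, every round costs at least $0.99^2$. ∎

| Rule | Examples needed for a small constant average loss |
| --- | --- |
| Subgradient, smoothing, projection, soft-thresholding | $\Omega(m)$ |
| Interior-point delta rule, under Assumptions 2–5 | $\Theta(\sqrt m)$ |
| Exponentiated gradient [10] | $O(\log m)$ |

Table 1: Worst-case cost of learning one relevant feature among $m$ bounded features.

## 6 Conclusions

With $n$ examples, a well-tuned interior-point delta rule tolerates on the order of $n^2$ irrelevant features, while the rules of Sec. 5 tolerate only $O(n)$. Under our assumptions, no choice of step sizes, centering parameters or backtracking scheme improves on $n^2$ in the worst case.

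These results concern growth rates for unclipped cumulative squared error. The constants are too conservative to say anything about the particular experiments in [3]. Logistic loss, the error of the final iterate, and separate step sizes for different coordinates remain open.

## Appendix A: Proof of Proposition 1

In Appendices A and C, the letters $c$ and $C$ denote positive constants that depend only on $Z$ and may change from line to line. A quantity is *small* if it is below a sufficiently small constant of this kind, chosen after the others.

We construct the examples in response to the rule's state. Since the tuning is deterministic, this defines a fixed sequence.

### A.1 Large starting values

Let $d_0=v_0+z_0$ and $W=v_0/d_0$. Put $\Theta=W\sum_i a_i(1+|r_i|)$, summed over the completed rounds.

**Lemma 2:** There is $c_1>0$ such that, whenever $\Theta\le c_1\min\{1,v_0\}$, all $|\beta_j|\le0.01$ and the next direction satisfies

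$$\Delta\beta_j=W_j(g_j+D_j),\qquad W\le W_j\le3W,\qquad|D_j|\le\tfrac12.\tag{6}$$

Here $W_j$ and $D_j$ are determined before the next example arrives.

**Proof:** Suppose every variable is within a factor $1\pm\theta$ of its initial value, where $\theta$ is small. By (1),

$$\Delta\beta_j=\mu\Big(\frac1{d^+}-\frac1{d^-}\Big)-\lambda\Big(\frac{v^+}{d^+}-\frac{v^-}{d^-}\Big)+g_j\Big(\frac{v^+}{d^+}+\frac{v^-}{d^-}\Big).$$

Since $\mu\le2Zv_0$, the first two terms have magnitude at most $C\theta W$. This gives (6).

Also $\mu\le2p$ for every pair. By Lemma 1(d), the relative change of any variable in this round is at most

$$2a(1+|r|)(1+1/d_0)\le\frac{CaW(1+|r|)}{\min\{1,v_0\}}.$$

For small $c_1$ these changes sum to at most $\theta/2$, so the supposition persists by induction. Summing (6) gives $|\beta_j|\le3\Theta\le0.01$. ∎

Suppose $10n/(m-1)\le c_1\min\{1,v_0\}$, and use the examples in (5). As before, we may assume $\sum_k|b_k|\le n$. While Lemma 2 applies, (6) gives

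$$(m-1)\,Wa_k(1+|r_k|)\le5\,|b_{k+1}-b_k|.$$

Thus $\Theta\le10n/(m-1)$, and the lemma continues to apply through the start of round $n$. Every round costs at least $0.99^2$.

For $n\le c\sqrt m$, the remaining case is $v_0\le Cn/m$. Taking $c$ small and using $z_0\ge m^{-1/2}$, we may now assume that

$$nv_0,\quad v_0/z_0\quad\text{and}\quad1/m\quad\text{are small}.\tag{7}$$

### A.2 The approach to the boundary

Consider repeating one example with $y=1$, in which $N\ge1$ features lie in $[0.9,1]$ and the others are zero. Call the positive pairs of these $N$ features *driven*, and all other pairs *passive*.

Given $s>0$, a driven pair is *waiting* until the first time it has $w\ge-s$. The *approach* consists of the rounds at whose start all driven pairs are waiting.

If $|r-1|\le0.01$, driven pairs have $-2\le G\le-1/4$, and passive pairs have $0\le G\le2$. Suppose this bound on $r$, and $44\mu\le s$, hold in every round so far. Then any pair waiting at the start of the current round satisfies

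$$a\le4.4d,\qquad\sum_i a_i\le13z_0,\qquad v'\le10\sqrt p+5\mu,\tag{8}$$

where the sum includes the current round. We check the three bounds in turn.

- We have $h\ge1/4$ and $z>s$, so Lemma 1(a) gives the first.
- Since $\Delta z<0$, we have $d<2z_0$ and $a\le9z_0$. The variable $w$ starts above $-z_0$, rises by at least $a/4$ per round and is still negative. The earlier steps therefore sum to at most $4z_0$.
- Finally, $v<\sqrt p$ and $v'\le v+4.4(\mu+2v)$.

**Lemma 3:** There are $K\ge1$ and $\kappa>0$, depending only on $Z$, with the following property. Suppose $v_0/z_0$ and $N\sqrt{p_0}$ are small, and $88Kp_0\le s\le z_0/2$. Then, during the approach and at its end:

- every pair has $p\le Kp_0$ and $v\le C\sqrt{p_0}$;
- every passive pair has $z\ge\kappa z_0$;
- the repeated example has $|r-1|\le0.01$.

**Proof:** We argue by induction on the rounds. By (8) and Lemma 1(c), passive pairs have $z\ge\kappa z_0$ with $\kappa=e^{-143Z}$. Hence every pair has $a\le9d/\kappa$.

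Every pair also has $\mu\le d$, because $\mu\le Kp_0\le\min\{s,\kappa z_0\}$. Lemma 1(b) now gives

$$p'\le p+(1+36/\kappa)\,a\mu.$$

The parameter $\mu$ is at most the largest product seen so far. All products are therefore bounded by $Kp_0$, with $K=\exp(13Z(1+36/\kappa))$.

The bound on $v$ follows from (8) for driven pairs and from $v=p/z$ for passive pairs. Finally, $|r-1|\le CN\sqrt{p_0}\le0.01$. ∎

We record two estimates for later rounds. Let $T=\sum a_i$ and $Q=\sum a_i^2$, summed since the end of the approach. Suppose $\mu\le2Kp_0$ and $|G|\le2$ in those rounds.

A pair that has had $G\le0$ in every round since the first has $v\ge v_0$. Lemma 1(c) gives $\Delta v\le2KZ+2$, and so

$$v\le C(\sqrt{p_0}+T),\qquad p\le C(p_0+p_0T+Q).\tag{9}$$

A pair with $z\ge\kappa z_0/2$ at the start of each of those rounds satisfies, by Lemma 1(b),

$$p\le Kp_0+Cp_0(T+Q/z_0).\tag{10}$$

### A.3 Two brakes

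Assume (7), and set $\ell=10^6Kp_0$ and $\eta=1/4$. Run the approach with $x=(1,1,1,0,\dots,0)$ and $s=400\ell$. If it lasts $n$ rounds, Lemma 3 finishes the proof.

Otherwise, call the positive pairs of features 2 and 3 the *brakes*. At the end of the approach they are identical. They have $z\ge2\ell$ by Assumption 5, and $-400\ell\le w\le C\sqrt{p_0}$, so $d\le C\sqrt{p_0}$.

We maintain the following conditions at the start of every later round. All of them hold at the end of the approach.

- **(i)** $\bar p\le2Kp_0$, and hence $\mu\le2Kp_0$.
- **(ii)** Every pair has $v\le0.001$, and both brakes have $d\le0.001$.
- **(iii)** Every passive pair has $z\ge\kappa z_0/2$ and $p\le1.5Kp_0$.

**The examples.** Keep $x_1=y=1$ and $x_j=0$ for $j\ge4$. We can prescribe $h_j=\pm\eta$ for each brake. This requires $g_j=h_j-z_j^++\lambda$, which has magnitude at most $0.8$. By (ii) and the intermediate value theorem, the equation

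$$r=1-\beta_1-(g_2\beta_2+g_3\beta_3)/r$$

has a root in $[0.99,1.01]$. The values $x_j=g_j/r\in[-1,1]$ then produce this residual and the prescribed $h_j$.

We choose the signs in two stages.

- *Stage 1.* Give both brakes $h=\eta$ if $w<-400\ell$, and $h=-\eta$ if $w>-\ell$. They remain identical. Once $w\in[-400\ell,-\ell]$, switch permanently to Stage 2.
- *Stage 2.* Give $h=\eta$ to the brake with the smaller $w$ and $h=-\eta$ to the other, breaking ties arbitrarily. By (3), the mean of their $w$ values stays fixed in $[-400\ell,-\ell]$.

**The step is restricted.** When $h=-\eta$, the multiplier increases, by (2) and (ii). When $h=\eta$, the multiplier exceeds $400\ell$ in Stage 1 and $\ell$ in Stage 2, and it falls by a factor of at most 200. Therefore $z\ge2\ell$ throughout Stage 1, and $z\ge\ell/200$ always.

Define the *working brake* to be either brake in Stage 1, and the brake with $h=\eta$ in Stage 2. It has $z\ge\ell$ when $h>0$, and $v=z+w\ge\ell$ when $h<0$. Lemma 1(a) gives

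$$a\eta\le1.1d\quad\text{for the working brake}.\tag{11}$$

**A potential.** Let $u=w+\ell$ in Stage 1 and $u=(w_2-w_3)/2$ in Stage 2, and define

$$\Psi=8(p_2+p_3)+u^2.$$

Switching stages resets $u$ to zero, so it cannot increase $\Psi$. In either stage, $(u')^2=(|u|-a\eta)^2$, and both brakes have $|w|\le|u|+400\ell$.

For either brake, (2) gives

$$\Delta v\Delta z=\frac{(\mu-p)^2+(\mu-p)hw-p\eta^2}{d^2}.$$

Here $|\mu-p|/d\le\max\{\mu/z,v\}\le\eta/100$. Writing $\omega=|w|/d$, we obtain

$$\Delta v\Delta z\le0.0101\eta^2-\tfrac14\eta^2(1-\omega^2).$$

From now on, $\omega$ refers to the working brake. By (11), $|u|\ge\frac{10}{11}a\eta\omega-400\ell$. Therefore

$$\Psi'-\Psi\le a^2\eta^2\big(2\omega^2-\tfrac{20}{11}\omega-1+0.162\big)+16a\mu+800a\eta\ell.$$

The expression in parentheses is convex in $\omega$ and is below $-1/2$ at both $\omega=0$ and $\omega=1$. Thus

$$\Psi'-\Psi\le-a^2/32+Cp_0a.\tag{12}$$

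Initially $\Psi\le Cp_0$, so summing (12) gives $Q\le Cp_0(1+T)$. Since $T^2\le nQ$ and $np_0$ is small,

$$T\le C\sqrt{np_0},\qquad Q\le Cp_0,\qquad\Psi\le Cp_0.\tag{13}$$

**Closing the induction.** By (13), both brakes have $d\le C\sqrt{p_0}$ and $p\le Cp_0$. By (9), the positive pair of feature 1 has $v\le C\sqrt{np_0}$ and $p\le Cp_0$.

Passive pairs other than those of features 2 and 3 have $G\ge0$. Lemma 1(c) gives them $z\ge e^{-11T}\kappa z_0\ge\kappa z_0/2$.

For feature 2 or 3, put $Y=z^++z^--v^+-v^-$. By (3),

$$Y'=Y-a(z^++z^--2\lambda)\ge(1-a)Y-a(v^++v^-).$$

We have $v^\pm\le C\sqrt{p_0}$ by (13) and (iii), so

$$z^-\ge Y-z^+\ge(1-T)\kappa z_0-C\sqrt{p_0}\ge\kappa z_0/2.$$

Estimate (10) now gives $p\le1.5Kp_0$ for every passive pair. This restores (iii) and (ii). Only three pairs are not passive, so $\bar p\le1.5Kp_0+Cp_0/m\le2Kp_0$, which restores (i).

Hence $r_k\ge0.99$ in all $n$ rounds. ∎

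## Appendix B: Proof of Proposition 2

In this appendix, constants are absolute. Put

$$a=\frac1{\lambda n},\qquad S=\sqrt m\,\lambda^{-3/2}=\frac{mp_0}{\lambda^2}=\frac1{\lambda p_0}.$$

The hypothesis on $n$ says that $aS\le\varepsilon^2\lambda^2$, where we may take $\varepsilon$ to be as small a constant as we wish.

Fix $\beta^\star$ with $\|\beta^\star\|_1\le1$, and write $r^\star=y-x^T\beta^\star$. For each pair, let $u$ be the corresponding positive or negative part of $\beta_j^\star$. Define

$$V=\sum_{\text{pairs}}\Big[\tfrac12(v-v_0-u)^2+zu+z\phi(v)\Big],\qquad\phi(v)=v\log\frac v{v_0}-v+v_0.$$

This modifies the Bregman divergence of a logarithmic-quadratic function [2], and we use it in the manner of [10]. It is nonnegative and initially at most 1.

We maintain by induction that

$$V\le4/\lambda,\qquad\max|p-p_0|\le\varepsilon\lambda^2p_0,\qquad\sum|p-p_0|\le\varepsilon\lambda.\tag{14}$$

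**Consequences of (14).** All products lie in $[0.9p_0,1.1p_0]$, so $\mu=\bar p\le2p$. Let $\xi=v/v_0$ and $\psi(\xi)=\log\xi-1+1/\xi$. Since $z\phi(v)=p\psi(\xi)$, we have $\sum\psi(\xi)\le5S$.

We use three elementary inequalities:

- $(\xi-1)^2\le C\psi(\xi)$ for $\xi\le4$;
- $1+\log\xi\le C\psi(\xi)$ for $\xi>4$;
- $|\log\xi|\le C(1+\psi(\xi))$ for all $\xi>0$.

With $\chi=p+v/d\le3$, they imply

$$\sum\chi\,(1+|\log\xi|)\le CS.\tag{15}$$

Indeed, the terms containing $p$ sum to at most $C(mp_0+V)\le CS$. For $\xi\le4$, use $v/d\le v^2/p\le2\xi^2p_0/\lambda^2$. For $\xi>4$, use $v/d\le1$ and the second inequality.

Next, $|r|\le1+\sum|v-v_0|$. By Cauchy–Schwarz, pairs with $\xi\le4$ contribute at most $Cv_0\sqrt{mS}$ to this sum. There are at most $CS$ other pairs, and they contribute at most $1+C\sqrt{SV}$. Thus

$$\rho:=1+r^2\le CS/\lambda.$$

**Feasibility.** We have $G^2\le2\rho$ and $d^2\ge p_0$. Lemma 1(d) concerns only the direction, so it applies here. It bounds the relative change of each variable by

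$$Ca\sqrt{\rho/p_0}\le CaS\le\tfrac12.$$

The full step is therefore allowed. Lemma 1(d) and (1) also give

$$|\Delta v\Delta z|\le8\rho\chi,\qquad(d/v)(\Delta v)^2\le8\rho\chi.\tag{16}$$

**One step of the potential.** The inequality $\log t\le t-1$ yields

$$\phi(v')\le\phi(v)+(v'-v)\log\xi+(v'-v)^2/v.$$

Use this together with $\Delta v-\Delta z=h$, $z\Delta v+v\Delta z=\mu-p$ and $z'\le2z$. Each summand of $V$ increases by at most

$$a\big[(v-v_0-u)h+(\mu-p)\log\xi\big]+a^2\big[2(d/v)(\Delta v)^2+\Delta v\Delta z\log\xi\big].$$

By (15) and (16), the terms of order $a^2$ sum to at most $Ca^2S\rho\le C\varepsilon\lambda a\rho$.

For the terms of order $a$, substitute $h=(z-\lambda)\pm g_j$. There are four contributions.

- The terms containing $g$ sum to $g^T(\beta-\beta^\star)=r(r^\star-r)\le((r^\star)^2-r^2)/2$.
- The terms $-u(z-\lambda)$ sum to at most $\lambda$.
- Since $v\lambda+zv_0\ge2\sqrt{pp_0}$, we have $(v-v_0)(z-\lambda)\le(\sqrt p-\sqrt{p_0})^2\le|p-p_0|$. These terms sum to at most $\varepsilon\lambda$.
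- By (14), $\sum|\mu-p||\log\xi|\le C\sum|p-p_0|+CS\max|p-p_0|\le C\varepsilon\lambda$.

For small $\varepsilon$, we conclude that

$$V'-V\le a\Big[\frac{(r^\star)^2-r^2}{2}+\lambda+\frac\lambda{20}\rho\Big].\tag{17}$$

**Closing the induction.** Sum (17) over the rounds so far, using $|r^\star|\le2$ and $an=1/\lambda$. This gives $V'\le4/\lambda$ and $a\sum_k\rho_k\le8/\lambda$.

By (3),

$$p'-p_0=(1-a)(p-p_0)+a(\bar p-p_0)+a^2\Delta v\Delta z.$$

The averaging in the first two terms increases neither the maximum norm nor the $L_1$ norm of the vector of deviations. By (15) and (16),

$$\max|p'-p_0|\le Ca/\lambda=CaSp_0,\qquad\sum|p'-p_0|\le CaS/\lambda.$$

Since $aS\le\varepsilon^2\lambda^2$, these bounds restore (14).

Finally, summing (17) over all $n$ rounds gives

$$\sum_k\big(r_k^2-(r_k^\star)^2\big)\le\frac2a+2\lambda n+\frac\lambda{10}\cdot8n\le5\lambda n.\qquad∎$$

## Appendix C: Proof of Proposition 3

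### C.1 Large starting values

Suppose $62n^2/(m-1)\le c_1\min\{1,v_0\}$. Let $y=x_1$ be uniform on $[-1,1]$, and let $x_j=1$ for $j\ge2$. With $b=\sum_{j\ge2}\beta_j$, the risk is $R(\beta)=(1-\beta_1)^2/3+b^2$.

In a round to which Lemma 2 applies, put

$$\zeta=g_2+D_2=(1-\beta_1)x_1-b+D_2.$$

Given the past, $\zeta$ is uniform on an interval of length at least $1.98$. By a union bound, with probability at least $0.9$ every such round has $|\zeta|\ge1/(20n)$. On this event, $1+|r|\le\frac32+|\zeta|\le31n|\zeta|$, so (6) gives

$$(m-1)\,Wa_k(1+|r_k|)\le31n\,|b_{k+1}-b_k|.$$

If $\sum_kb_k^2>n$, the conclusion holds. Otherwise, induction gives $\Theta\le62n^2/(m-1)$ at the start of every round. Hence $|\beta_1|\le0.01$ throughout, and $R(\beta^{(k)})\ge0.98R(0)$.

### C.2 Small starting values

In the remaining case, $v_0\le Cn^2/m$. Since $n\le cm^{1/6}$ and $z_0\ge m^{-1/3}$, the quantities

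$$n^2\sqrt{p_0},\qquad n\sqrt{p_0}/z_0,\qquad n^3/m$$

are all small.

We use a point mass whose features reach the boundary one at a time, in the spirit of iteration lower bounds for linear programming [16]. For a large constant $L$, let $\gamma=L\sqrt{p_0}/z_0$ and

$$y=1,\qquad x_j=1-(j-1)\gamma\quad(1\le j\le n+1),$$

with all other features zero. Since $n\gamma\le0.1$, Lemma 3 applies with $s=\sqrt{p_0}$. We may assume that the approach ends before round $n$.

Afterwards we maintain the following conditions:

- $|r-1|\le0.01$ and $\bar p\le2Kp_0$;
- waiting and passive pairs have $p\le1.5Kp_0$;
- passive pairs have $z\ge\kappa z_0/2$.

**At most one pair stops waiting per round.** By (3), driven pairs obey

$$w_j'=(1-a)w_j+a(v_j-\lambda+rx_j).$$

Let $t=1-\prod_i(1-a_i)$, with the product taken over all completed rounds. Unrolling the recursion gives

$$w_j=A+Bx_j+E_j,\qquad A\le(1-t)(v_0-z_0),\qquad0.99t\le B\le1.01t.\tag{18}$$

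Here $A$ and $B$ do not depend on $j$, and $E_j$ lies between zero and the largest earlier value of $v_j$.

If pair $j$ is waiting at the start of a round, then at its end both $E_j$ and $w_j$ are at most $C\sqrt{p_0}$, by (8). This constant does not depend on $L$.

At the end of the approach, some $w_j\ge-\sqrt{p_0}$. Then (18) forces $t\ge z_0/(2Z+3)$, and $t$ never decreases. If two pairs stopped waiting in the same round, their $w$ values would differ by at most $C\sqrt{p_0}$. By (18), this would give

$$\frac{0.99L}{2Z+3}\sqrt{p_0}\le B\gamma\le C\sqrt{p_0},$$

which is false for large $L$. Some pair is therefore waiting in each of the $n$ rounds.

**Closing the induction.** At the end of the approach, $t\le13z_0$ by (8). By (18), every driven pair then has $w\ge-Cn\sqrt{p_0}$.

Take a pair that is waiting at the start of the current round. Its $w$ rises by at least $a/4$ per round, and is at most $C\sqrt{p_0}$ after the current round. Hence

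$$T\le Cn\sqrt{p_0},\qquad Q\le T^2\le Cn^2p_0.$$

Lemma 1(c) and (10) restore the conditions on passive pairs. By (8) and Lemma 1(b), waiting pairs have $p\le Kp_0+Cp_0T\le1.5Kp_0$.

By (9), every driven pair has $v\le Cn\sqrt{p_0}$ and $p\le Cn^2p_0$. It follows that

$$|r-1|\le Cn^2\sqrt{p_0}\le0.01,\qquad\bar p\le1.5Kp_0+Cn^3p_0/m\le2Kp_0.$$

Thus $R(\beta^{(k)})\ge0.98=0.98R(0)$ in every round. ∎
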